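# Global Confinement of Online Back-Propagation in Rectifier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for online gradient descent need the weights to stay in a bounded region. For nonlinear networks this is usually assumed, or enforced by projection or weight decay. We prove it for networks with one hidden layer of rectifiers, one output and the squared loss. The finite training set, the width and the initial weights are arbitrary. With suitably decreasing learning rates, unmodified back-propagation keeps the weights bounded and converges almost surely to a single stationary point. In continuous time, the length of the trajectory has a bound independent of the width. Confinement can fail with two outputs, with two hidden layers, and with sigmoids, even when these include a linear term.

## 1 Introduction

The analysis of non convex online learning in (Bottou, 1998) has two stages. The first proves *global confinement*: the weights remain bounded. The second deduces that the gradient tends to zero. Confinement comes from the hypothesis that $w\cdot\nabla C(w)$ is positive outside a ball. That paper argues that multi-layer networks meet this hypothesis when the targets lie between the asymptotes of the sigmoid and a small linear term is added to the sigmoid.

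The second stage has since been greatly extended. It covers non differentiable networks (Davis et al., 2020) (Bolte and Pauwels, 2021). Convergence to a single point is known for smooth Łojasiewicz costs with learning rates $t^{-p}$, first for $p>3/4$ (Tadić, 2015) and then for $p>2/3$ (Dereich and Kassing, 2021). It is also known for the deterministic subgradient method on semialgebraic costs with rates of order $1/t$ (Lai and Song, 2025). All these results assume bounded weights.

Much less is known about the first stage. The hypothesis above fails as soon as there is a hidden layer, since $w\cdot\nabla C(w)=0$ whenever the output layer is zero. Boundedness has been proved for linear networks, in continuous time (Bah et al., 2022) (Josz and Li, 2023) and online (Nguegnang et al., 2026). For rectifiers it is known in special regimes, such as very wide randomly initialized networks (Du et al., 2019) or orthogonal inputs (Boursier, Pillaud-Vivien and Flammarion, 2022). Weights can also diverge (Gallon, Jentzen and Lindner, 2022) (Kranz et al., 2025), and divergence has been described as the typical behavior of deep networks (Do, Jentzen and Kuckuck, 2026).

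We prove confinement and convergence for the rectifier network with one hidden layer, with no hypothesis on the finite training set, the width or the initial weights. To our knowledge this was not known even for continuous gradient descent.

The proof rests on two constructions. The first replaces a network with arbitrarily large weights by a bounded one that has the same outputs and, up to a constant factor, no larger a gradient. This gives a Łojasiewicz inequality on an unbounded set. The second is a monotone map that places the weights exactly on the nearby kinks of the cost. This gives a descent inequality whose error is of second order, however often the kinks are crossed.

Section 2 states the results and section 3 shows their limits. Sections 4, 5 and 6 treat continuous, discrete and stochastic gradient descent in turn. The comment sections discuss scope and sources, and are not used in the proofs.

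## 2 A Framework for Rectifier Networks

### 2.1 Cost Function

The training set consists of $L$ pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, with $|x_i|\le X$ and $|y_i|\le Y$. Inputs may be repeated with different targets. Hidden biases are obtained by appending a constant coordinate to the inputs. The activation is $\sigma(s)=\max(s,\lambda s)$, with $0\le\lambda\le1$.

A network of width $m$ has parameters $w=(b,a_1,u_1,\dots,a_m,u_m)$, where $b,a_j\in\mathbb R$ and $u_j\in\mathbb R^d$. Its outputs, residuals and cost are

$$f_i(w)=b+\sum_{j=1}^m a_j\,\sigma(u_j\cdot x_i),\qquad r_i=y_i-f_i,\qquad C(w)=\tfrac12\langle r,r\rangle. \tag{2.1}$$

Here $\langle r,f\rangle=\frac1L\sum_i r_if_i$ is the inner product of $\mathbb R^L$, with norm $\|\cdot\|$. Parameters carry the Euclidean norm $|\cdot|$. All constants may depend on the training set and on $\lambda$. The letter $K$ denotes a constant whose value can change from line to line.

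### 2.2 Gradient Based Learning

Back-propagation must choose a slope at the kink of $\sigma$. A table $s\in[\lambda,1]^{L\times m}$ is *$\rho$-admissible* at $w$ if

$$s_{ij}=1\ \text{ when } u_j\cdot x_i>\rho|x_i|,\qquad s_{ij}=\lambda\ \text{ when } u_j\cdot x_i<-\rho|x_i|.$$

We say *admissible* when $\rho=0$. A table admissible at a point within distance $\rho$ of $w$ is $\rho$-admissible at $w$. The update term of example $i$, and its average, are

$$H_i(w,s)=-r_i(w)\Big(1,\ \big(\sigma(u_j\cdot x_i),\ a_js_{ij}x_i\big)_{j\le m}\Big),\qquad H=\frac1L\sum_iH_i. \tag{2.2}$$

The set $\mathcal H(w)=\{H(w,s): s\text{ admissible at }w\}$ is compact and convex. It reduces to $\{\nabla C(w)\}$ away from the kinks. The point $w$ is *stationary* if $0\in\mathcal H(w)$.

We consider four algorithms. Each uses a table that is admissible at the current weights.

- *Continuous descent* is any locally absolutely continuous solution on $[0,\infty)$ of $\dot w\in-\mathcal H(w)$.
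- *Batch descent* is $w_{t+1}=w_t-\gamma_tH(w_t,s_t)$.
- *Sequential descent* proceeds by epochs. Epoch $t$ presents each example once, in any order, and applies $w\leftarrow w-\gamma_tH_i(w,s)$ at each presentation. This includes cyclic order and random reshuffling.
- *Stochastic descent* is $w_{t+1}=w_t-\gamma_tH_{i_t}(w_t,s_t)$. The indices $i_t$ are independent and uniform, and $s_t$ is determined before $i_t$ is drawn.

The learning rates $\gamma_t$, $t\ge1$, are deterministic and positive, with $\sum_t\gamma_t=\infty$. We write $\Gamma_t=\sum_{\ell<t}\gamma_\ell$.

### 2.3 Results

**Theorem 1.** *For every $R_0$ there is a constant $\Lambda$ such that, whatever the width, every continuous descent with $|w(0)|\le R_0$ has length at most $\Lambda$ and converges to a stationary point.*

**Theorem 2.** *Let $p>1/2$ and $R_0>0$. There is a constant $\Lambda$, and for each width a number $\bar\gamma>0$, with the following property. If $|w_1|\le R_0$ and $\gamma_t\le\bar\gamma\,t^{-p}$, then batch descent and sequential descent stay within distance $\Lambda$ of $w_1$ and converge to a stationary point.*

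The third result involves the quadratic form $\nu(w)=2b^2+\sum_j(a_j^2+|u_j|^2)$.

**Theorem 3.** *Let the width and $w_1$ be arbitrary. Assume that $\gamma_t=O(t^{-p})$ for some $p>2/3$, and that*

$$\gamma_t\Big(2+X^2\big(\nu(w_1)+2Y^2\Gamma_t\big)\Big)\le1\quad\text{for all }t. \tag{2.3}$$

*Then, almost surely, stochastic descent is bounded and converges to a stationary point.*

Condition (2.3) can be checked before training. It holds for $\gamma_t=\bar\gamma t^{-p}$ when $2/3<p\le1$ and $\bar\gamma$ is small enough.

### 2.4 Elementary Properties

Define the *imbalance* $I(w)=\sum_j(|u_j|^2-a_j^2)_+$. An admissible table satisfies $s_{ij}\,u_j\cdot x_i=\sigma(u_j\cdot x_i)$. Expanding the squares for $w'=w-\gamma H_i(w,s)$ therefore gives

$$\nu(w')=\nu(w)+4\gamma\,r_if_i+\gamma^2\nu(H_i),\qquad \nu(H_i)\le r_i^2\big(2+X^2\nu(w)\big), \tag{2.4}$$

$$I(w')\le I(w)+\gamma^2|H_i|^2. \tag{2.5}$$

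In (2.5) the first order terms cancel unit by unit. The same holds with $H$ in place of $H_i$.

For $B\ge1$, for $|w|,|w'|\le2\sqrt B$ and for any table $s$, formulas (2.1) and (2.2) give

$$\begin{aligned}\|f(w)-f(w')\|&\le K\sqrt B\,|w-w'|,\qquad |H_i(w,s)|\le K\sqrt B\,|r_i(w)|,\\ |H_i(w,s)-H_i(w',s)|&\le KB\,|w-w'|.\end{aligned} \tag{2.6}$$

Finally, suppose that $w_t\to w_\infty$ and that $s_t$ is $\rho_t$-admissible at $w_t$, with $\rho_t\to0$. Then $s_t$ is eventually admissible at $w_\infty$, so $H(w_t,s_t)$ approaches the compact convex set $\mathcal H(w_\infty)$. Hence

$$\frac1{\Gamma_t}\sum_{\ell<t}\gamma_\ell H(w_\ell,s_\ell)\to0\quad\Longrightarrow\quad w_\infty\text{ is stationary.} \tag{2.7}$$

The same argument applies to time averages of a continuous descent.

### Comments

The cancellation in (2.5) is the balance law of (Du, Hu and Lee, 2018). It does not bound the weights, because large units can cancel each other in the output.

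The theorems do not assert that the limit is a minimum, and this would be false for arbitrary initial weights. The constants $\Lambda$, and the threshold $\bar\gamma$ of Theorem 2, are not explicit.

## 3 Examples of Escape

This section changes the architecture in three ways. In each example the infimum of the cost is zero and is not attained.

This forces trajectories to escape, by an argument used in (Kranz et al., 2025). The three costs are locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\exp}$. They therefore have finitely many Clarke critical values (Bolte et al., 2007). The least one, $c^*$, is positive (put $c^*=\infty$ if there is none).

Along a solution of $\dot w\in-\partial C(w)$ one has $\dot C=-\operatorname{dist}(0,\partial C)^2$ almost everywhere (Davis et al., 2020). A bounded solution thus has a critical cluster point of cost at most $C(w(0))$. Consequently, *every solution starting in the nonempty open set $\{C<c^*\}$ is unbounded.*

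### 3.1 Sigmoids with a Linear Term

Let $\varphi(s)=\tanh s+\lambda s$ and $f(x)=b+a\varphi(ux+u_0)$. Take inputs $x=1,2,3,4$ and targets $x/8$.

The cost tends to zero when $b=u_0=0$, $a=1/(8u\varphi'(0))$ and $u\to0$. An exact fit requires $au\ne0$, and by Rolle's theorem $f''$ would then vanish twice. It vanishes only once. The example also works with output $\varphi(f(x))$ and targets $\varphi(x/8)$, which lie in $(-1,1)$.

Stochastic descent escapes as well. Choose $w_1$ and $\delta>0$ with $C(w_1)+2\delta<\min(1,c^*)$, and take $\gamma_t=\bar\gamma/t$ with $\bar\gamma\le1$. Let $\xi_t$ be the sampled gradient minus $\nabla C(w_t)$, and let $T$ be the first time at which $|w_t-w_1|>1+\Gamma_t$.

Along the steps taken before $T$, the first two derivatives of the losses are bounded by a polynomial in $\log t$. The Taylor remainders of $C$ therefore sum to $O(\bar\gamma^2)$. The martingales $\sum\gamma_t\xi_t$ and $\sum\gamma_t\nabla C(w_t)\cdot\xi_t$, stopped at $T$, are $O(\bar\gamma)$ in $L^2$. By Doob's inequality, all three quantities stay below $\delta$ in size with probability $1-O(\bar\gamma^2)$. On this event, for $t\le T$,

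$$C(w_t)+\sum_{\ell<t}\gamma_\ell|\nabla C(w_\ell)|^2\le C(w_1)+2\delta,\qquad |w_t-w_1|\le\sqrt{\Gamma_t}+\delta\le1+\Gamma_t .$$

Hence $T=\infty$ and $\liminf|\nabla C(w_t)|=0$. Bounded weights would give a critical point of cost below $c^*$. The weights are therefore unbounded with probability close to one. The two remedies suggested in (Bottou, 1998, section 5.1) do not ensure confinement.

### 3.2 Two Outputs

Take two hidden rectifiers with $\lambda=0$, two outputs, and all biases. The inputs are the points $(x^1,x^2)\in\{-2,-1,0,1\}\times\{-1,1\}$. The targets are $y=\sigma(x^1)$ and $y'=x^2\,\mathbf 1\{x^1\ge0\}$.

Let $h_1=\sigma(x^1+\delta)$ and $h_2=\sigma(x^1+\delta+\delta^2x^2)$. For small $\delta>0$ we have $(h_2-h_1)/\delta^2=y'$, and $h_1\to y$ as $\delta\to0$.

The vectors $\mathbf 1,y,y'$ are independent. In an exact fit, some hidden unit would therefore equal $c_0+c_1y+c_2y'$ with $c_2\ne0$. At $x^1=-2,-1,0$ its values would be $c_0,\ c_0,\ c_0+c_2x^2$. Convexity forces $c_2x^2\ge0$ for both signs of $x^2$, a contradiction. Non attainment for two outputs was shown earlier in (Lim, Michałek and Qi, 2022).

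### 3.3 Two Hidden Layers

Take one rectifier in the first layer, two in the second, and one output, with $\lambda=0$ and all biases. The inputs $(k,k^2)$, $k=1,\dots,9$, have targets $k$. The inputs $(0,0)$ and $(0,-1)$ have targets $0$ and $-1$.

With $h=\sigma(1+x^1+\delta x^2)$, the outputs $\sigma(h-1)-\sigma(1-h)/\delta$ tend to the targets as $\delta\downarrow0$.

Every such network is a function of one linear form $u\cdot x$, with at most four affine pieces. In an exact fit, three points of the parabola share a piece. They are not collinear, so $u$ is parallel to the first axis. The last two inputs then receive the same output, a contradiction.

## 4 Continuous Gradient Descent

### 4.1 Gated Networks

A *flat* is an intersection of some of the subspaces $x_i^\perp$, the empty intersection being $\mathbb R^d$. Let $P_F$ be the orthogonal projection on the flat $F$. A *gate* is a linear map $A:\mathbb R^d\to\mathbb R^L$ of the form

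$$Au=(d_i\,x_i\cdot P_Fu)_{i\le L},\qquad d_i\in\{\lambda,1\}.$$

The set $\mathcal A$ of gates is finite and does not depend on the width.

A *gated network* is a parameter vector $w$, of any width, with a gate $A_j$ attached to each unit. Its output is $f=b\mathbf 1+\sum_ja_jA_ju_j$. Its residual, cost and imbalance are defined as before. For fixed gates the cost is a polynomial in $w$. We call the norm $S$ of its gradient the *slope*:

$$S^2=\langle r,\mathbf 1\rangle^2+\sum_j\Big(\langle r,A_ju_j\rangle^2+a_j^2|A_j^*r|^2\Big), \tag{4.1}$$

where $A^*$ is the adjoint of $A$.

### 4.2 Compression

**Lemma 4.** *For every $R$ there is a constant $K$ with the following property. For every gated network with $C\le R$ and $I\le R$, there is a gated network with the same output, at most $L+2+|\mathcal A|$ units, norm at most $K$, and slope at most $KS$.*

*Proof.* The output will not change, so we keep $r$ fixed in (4.1).

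**Step a.** Consider the units with $|u_j|>2|a_j|$. They satisfy $a_j^2+|u_j|^2\le2(|u_j|^2-a_j^2)$, so their total squared norm is at most $2R$.

Associate with each of them the vector of $\mathbb R^{L+2}$ made of its output, its term in (4.1), and its squared norm. Multiplying $(a_j,u_j)$ by $\sqrt c$ multiplies this vector by $c$. By Carathéodory's theorem for cones, at most $L+2$ of these units, suitably rescaled, have the same total vector.

**Step b.** Group the other units by gate. For the group with gate $A$, put

$$\beta_A=\sum a_ju_j,\qquad \mu_A=\sum a_j^2\ \ge\ |\beta_A|/2 .$$

The group has output $A\beta_A$ and contributes at least $\mu_A|A^*r|^2$ to (4.1).

Any vector $\beta$ is *realized* by the single unit $a=|\beta|^{1/2}$, $u=\beta/|\beta|^{1/2}$, or by no unit if $\beta=0$. This unit has output $A\beta$ and squared norm $2|\beta|$. It contributes at most $2|\beta|\,|A^*r|^2$ to (4.1).

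When $|\beta_A|\le1$, replace the group by the unit realizing $\beta_A$. Its contribution is at most $4\mu_A|A^*r|^2$.

**Step c.** Let $\mathcal B$ be the set of gates with $|\beta_A|>1$. The total output is bounded because $C\le R$, and the units already treated have bounded outputs. Hence $b\mathbf 1+\sum_{A\in\mathcal B}A\beta_A$ is bounded.

This vector lies in the range of the linear map $(b',(\beta'_A))\mapsto b'\mathbf 1+\sum_{A\in\mathcal B}A\beta'_A$. There are finitely many such maps, so it has a preimage of norm at most a constant $K'$. Replace $b$ by $b'$, and each group by the unit realizing $\beta'_A$. Since $\mu_A\ge1/2$, this unit contributes at most $2K'|A^*r|^2\le4K'\mu_A|A^*r|^2$. The term $\langle r,\mathbf 1\rangle^2$ is unchanged. ∎

### 4.3 A Global Gradient Inequality

**Proposition 5.** *There is a finite set $V\subset[0,\infty)$, containing $0$, with the following property. For every $R$ there are $\alpha_0\in(0,1)$ and $K_R$, and for every $\alpha\in[\alpha_0,1)$ there is $c>0$, such that all gated networks with $C\le R$ and $I\le R$ satisfy*

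$$S\ge c\,\operatorname{dist}(C,V)^\alpha,\qquad |\langle r,f\rangle|\le K_R\,S. \tag{4.2}$$

*Proof.* The costs of gated networks with at most $L+2+|\mathcal A|$ units form a finite family of polynomials. A polynomial has finitely many critical values. Let $V$ consist of all of them and $0$.

The inequality of (Łojasiewicz, 1963) states that an analytic function $P$ satisfies $|\nabla P|\ge c|P-P(w^\circ)|^\alpha$ near any critical point $w^\circ$, for some $c>0$ and $\alpha<1$. Thus $|\nabla P|\ge c\operatorname{dist}(P,V)^\alpha$ near critical points, and this is immediate near the other points. On a bounded set the exponent can be increased at the cost of changing $c$. By compactness, the inequality holds for the whole family on the ball provided by Lemma 4. That lemma transfers it to the original network.

For the second bound, write $\langle r,f\rangle=b'\langle r,\mathbf 1\rangle+\sum_ja'_j\langle r,A'_ju'_j\rangle$ in the compressed network, and apply the Cauchy–Schwarz inequality. ∎

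Given $R$ and $\alpha$, our Lyapunov function is $\Phi(C(w))$, where

$$\Phi(x)=\frac1c\int_0^x\operatorname{dist}(x',V)^{-\alpha}\,dx'. \tag{4.3}$$

The function $\Phi$ is increasing and Hölder continuous with exponent $1-\alpha$.

### 4.4 Proof of Theorem 1

**Step a.** The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Let $F_j$ be the intersection of the $x_i^\perp$ that contain $u_j(t)$. For almost every $t$ we then have $\dot u_j\in F_j$.

Give unit $j$ the gate $A_j$ with flat $F_j$ and with $d_i=\sigma'(u_j\cdot x_i)$ wherever $u_j\cdot x_i\ne0$. The other rows of $A_j$ vanish. The vector $(\sigma(u_j\cdot x_i))_i$ equals $A_ju_j$, and its derivative is $A_j\dot u_j$. Projecting the equation for $\dot u_j$ on $F_j$ gives

$$\dot b=\langle r,\mathbf 1\rangle,\qquad\dot a_j=\langle r,A_ju_j\rangle,\qquad\dot u_j=a_jA_j^*r .$$

It follows that $|\dot w|=S$, that $\dot C=-S^2$, and that $|u_j|^2-a_j^2$ is constant.

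**Step b.** The initial cost and imbalance are bounded by some $R$ that depends on $R_0$ and not on the width. By step a these bounds persist, so (4.2) applies with $\alpha=\alpha_0$. Almost everywhere on $\{t:C\in V\}$ we have $\dot C=0$, hence $S=0$. Elsewhere $S\le\Phi'(C)S^2=-\Phi'(C)\dot C$. Since $C$ is monotone along the trajectory,

$$\int_0^\infty|\dot w|\,dt\le\Phi(C(w(0)))\le\Phi(R).$$

**Step c.** A trajectory of finite length converges. Its limit is stationary by (2.7). ∎

### Comments

Grouping units by activation pattern and reducing the width by Carathéodory's theorem are familiar from convex reformulations of these networks (Pilanci and Ergen, 2020). Lemma 4 also controls the gradient, which is what turns a statement about representations into one about trajectories.

Finiteness of the training set is used in step c of the lemma. With a continuous input distribution, rectifier networks can diverge (Gallon, Jentzen and Lindner, 2022).

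## 5 Discrete Gradient Descent

A discrete step across a kink can raise the cost by an amount of order $\gamma_t$, and this can happen infinitely often. Such errors are not summable. We therefore evaluate the cost at a nearby point that lies exactly on the relevant kinks.

### 5.1 A Monotone Snapping Map

**Lemma 6.** *There is a constant $K_0\ge1$, and for each $\rho>0$ a map $\pi:\mathbb R^d\to\mathbb R^d$, with the following properties. Let $u\in\mathbb R^d$, $|h|\le\rho$ and $\Delta=\pi(u+h)-\pi(u)$.*

1. $|\pi(u)-u|\le K_0\rho$.
2. *If $u\cdot x_i\ge-2\rho|x_i|$ then $\pi(u)\cdot x_i\ge0$. If $u\cdot x_i\le2\rho|x_i|$ then $\pi(u)\cdot x_i\le0$.*
3. $|\Delta|^2\le K_0\,\Delta\cdot h$.
4. *There is a flat $F$ such that $\Delta\cdot h\ge|P_Fh|^2$, $\operatorname{dist}(u,F)\le K_0\rho$, and $F\subset x_i^\perp$ whenever $|u\cdot x_i|\le\rho|x_i|$.*

*Proof.* By scaling we may take $\rho=1$. Zero inputs impose no condition and are ignored.

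**Step a.** There is a constant $N$ such that, for all flats $F$, all $i$ and all $z$,

$$\operatorname{dist}(z,F\cap x_i^\perp)\le N\big(\operatorname{dist}(z,F)+\operatorname{dist}(z,x_i^\perp)\big).$$

Indeed both sides are seminorms with the same kernel. Put $\theta_0=0$ and $\theta_{k+1}=N(2\theta_k+3)+\theta_k+1$. Define the convex function

$$\psi(z)=\tfrac12\max_F\big(|P_Fz|^2+\theta_{\operatorname{codim}F}^2\big).$$

Call $F$ *active* at $z$ if it attains the maximum. Equivalently, $F$ maximizes $\theta_{\operatorname{codim}F}^2-\operatorname{dist}(z,F)^2$. Wherever $\psi$ is differentiable, $\nabla\psi(z)=P_Fz$ for every active $F$.

Let $F$ be active at $z$, with codimension $k$. Comparison with the flat $\mathbb R^d$ gives $\operatorname{dist}(z,F)\le\theta_k$. Moreover,

$$F\not\subset x_i^\perp\quad\Longrightarrow\quad\operatorname{dist}(z,x_i^\perp)>\theta_k+3. \tag{5.1}$$

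Otherwise the flat $F'=F\cap x_i^\perp$, of codimension $k+1$, would lie within $N(2\theta_k+3)$ of $z$. Then $\theta_{k+1}^2-\operatorname{dist}(z,F')^2>\theta_k^2$, and $F$ would not be active.

By (5.1), the number $P_Fz\cdot x_i$ is zero when $\operatorname{dist}(z,x_i^\perp)\le3$. In every case it is zero or has the sign of $z\cdot x_i$.

**Step b.** Let $\chi$ be a smooth probability density supported in the unit ball, and set $\pi=\chi*\nabla\psi$. Properties 1 and 2 follow by averaging the conclusions of step a.

The Jacobian $J$ of $\pi$ is the Hessian of the convex function $\chi*\psi$, so it is symmetric and positive semidefinite. It is bounded because $\nabla\psi(z)-z$ is bounded. Since $\Delta=\bar Jh$ with $\bar J=\int_0^1J(u+\tau h)\,d\tau$, property 3 follows.

**Step c.** If $F$ is active at $z$, then

$$\psi(z+\tau h)+\psi(z-\tau h)-2\psi(z)\ge\tau^2|P_Fh|^2 .$$

Convolve with $\chi$, divide by $\tau^2$ and let $\tau\to0$. For any $u'$, this shows that $h\cdot J(u')h$ is at least the minimum of $|P_Fh|^2$ over the flats active within distance $1$ of $u'$. Hence $\Delta\cdot h\ge|P_Fh|^2$ for some flat $F$ active at a point within distance $2$ of $u$. Step a gives the rest of property 4. ∎

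### 5.2 Perturbed Descent

Fix $R\ge1$ and $\alpha\in[\alpha_0,1)$, and let $\Phi$ be given by (4.3). Consider a finite sequence $v_{t+1}=v_t-\gamma_tg_t$, $n\le t<n'$, with arbitrary positive rates. Let $B\ge1$, $\rho>0$ and $\varepsilon=B\rho$. We make the following assumptions for $n\le t<n'$.

i) $|v_t|^2\le B$, $\ C(v_t)\le R-1$ and $I(v_t)\le R$.

ii) $|v_{t+1}-v_t|\le\rho$.

iii) $|g_t-H(v_t,s_t)|\le\varepsilon$ for some table $s_t$ that is $\rho$-admissible at $v_t$.

**Proposition 7.** *Let $K_1=4(\sqrt{K_0}+K_R)$. There are $\varepsilon_0>0$ and $K$, depending only on $R$, $\alpha$ and the width, such that the following holds when $\varepsilon\le\varepsilon_0$. With $\tau=\sum_{t=n}^{n'-1}\gamma_t$,*

$$C(v_{n'})\le\max\big(C(v_n),\max V\big)+K\varepsilon, \tag{5.2}$$

$$|v_{n'}-v_n|+\sum_{t=n}^{n'-1}\gamma_t\,|\langle r,f\rangle(v_t)|\ \le\ K_1\big[\Phi(C(v_n))-\Phi(C(v_{n'}))\big]+K\big(\tau\varepsilon^\alpha+\varepsilon^{1-\alpha}\big). \tag{5.3}$$

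The constants do not depend on $B$, and $K_1$ does not depend on the width.

*Proof.* Let $z_t$ be obtained from $v_t$ by applying $\pi$ to each $u_j$, and put $E_t=C(z_t)$. Then $|z_t-v_t|\le K\rho$. We take $\varepsilon_0\le1$ small enough that all points considered lie in the ball of radius $2\sqrt B$. By (2.6),

$$|E_t-C(v_t)|\le K\varepsilon\quad(t\le n'),\qquad|E_{t+1}-E_t|\le K\varepsilon\quad(t<n'). \tag{5.4}$$

Write $z_{t+1}-z_t=-\gamma_tq_t$. By property 3 we can define $\delta_t=(q_t\cdot g_t)^{1/2}$, and $|q_t|\le\sqrt{K_0}\,\delta_t$.

**Step a.** We first bound the variations of $E_t$. Fix $i$ and $j$, and let $u_j$ be the hidden weights in $v_t$. By property 2 and assumption ii, the corresponding preactivations in $z_t$ and $z_{t+1}$ are

- both nonnegative if $u_j\cdot x_i>\rho|x_i|$,
- both nonpositive if $u_j\cdot x_i<-\rho|x_i|$,
- both zero otherwise.

On the whole segment $[z_t,z_{t+1}]$, the activation therefore acts as multiplication by $(s_t)_{ij}$. On this segment $C$ coincides with a polynomial whose gradient there is $H(\cdot,s_t)$. By (2.6) and assumption iii, this gradient is within $K\varepsilon$ of $g_t$. Integrating along the segment gives

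$$E_{t+1}-E_t\le-\gamma_t\big(\delta_t^2-K\varepsilon\,\delta_t\big). \tag{5.5}$$

**Step b.** We next bound $\delta_t$ from below. Property 4 gives a flat $F_j$ for each unit. Let $P$ act as $P_{F_j}$ on $u_j$ and as the identity on the other parameters. Then $\delta_t\ge|Pg_t|$.

Put $A_ju=\big((s_t)_{ij}\,x_i\cdot P_{F_j}u\big)_i$. This is a gate, because the rows with $|u_j\cdot x_i|\le\rho|x_i|$ vanish. Also, $A_ju_j$ is within $K\rho$ of $(\sigma(u_j\cdot x_i))_i$.

Consider the gated network with these gates and parameters $v_t$. Its output is within $K\sqrt B\rho$ of $f(v_t)$. Its gradient is consequently within $KB\rho$ of $PH(v_t,s_t)$. Its cost $\tilde C_t$ and slope $S_t$ thus satisfy

$$|\tilde C_t-E_t|\le K\varepsilon,\qquad S_t\le\delta_t+K\varepsilon .$$

For small $\varepsilon_0$ we have $\tilde C_t\le R$, and Proposition 5 gives

$$c\operatorname{dist}(\tilde C_t,V)^\alpha\le\delta_t+K\varepsilon,\qquad|\langle r,f\rangle(v_t)|\le K_R\,\delta_t+K\varepsilon. \tag{5.6}$$

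Suppose that $E_{t+1}>E_t$. Then $\delta_t\le K\varepsilon$ by (5.5), so $\operatorname{dist}(\tilde C_t,V)\le K\varepsilon$ by (5.6), and $E_{t+1}\le\max V+K\varepsilon$. Together with (5.4), this proves (5.2).

**Step c.** Define $\Phi_\varepsilon$ as in (4.3), with $\operatorname{dist}(x',V)+\varepsilon$ in place of $\operatorname{dist}(x',V)$. Since

$$\int_0^\infty\big(x^{-\alpha}-(x+\varepsilon)^{-\alpha}\big)\,dx=\frac{\varepsilon^{1-\alpha}}{1-\alpha},$$

we have $|\Phi-\Phi_\varepsilon|\le K\varepsilon^{1-\alpha}$. By (5.4), (5.6) and the subadditivity of $x\mapsto x^\alpha$, there is a constant $K_2$ such that

$$\frac1{\delta_t+K_2\varepsilon^\alpha}\le\Phi_\varepsilon'(x)\le\frac1{c\,\varepsilon^\alpha}\qquad\text{for $x$ between $E_t$ and $E_{t+1}$}.$$

We take $K_2$ at least twice the constant in (5.5). There are two cases.

- If $\delta_t\ge K_2\varepsilon^\alpha$, then $E_t-E_{t+1}\ge\gamma_t\delta_t^2/2$. Hence $\Phi_\varepsilon(E_t)-\Phi_\varepsilon(E_{t+1})\ge\gamma_t\delta_t/4$.
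- If $\delta_t<K_2\varepsilon^\alpha$, we use that (5.5) always gives $E_{t+1}-E_t\le K\gamma_t\varepsilon^2$. Hence $\Phi_\varepsilon$ increases by at most $K\gamma_t\varepsilon^{2-\alpha}\le K\gamma_t\varepsilon^\alpha$.

In both cases $\gamma_t\delta_t\le4[\Phi_\varepsilon(E_t)-\Phi_\varepsilon(E_{t+1})]+K\gamma_t\varepsilon^\alpha$. Summing, and using (5.4) with the Hölder continuity of $\Phi$, we obtain

$$\sum_t\gamma_t\delta_t\le4\big[\Phi(C(v_n))-\Phi(C(v_{n'}))\big]+K\big(\tau\varepsilon^\alpha+\varepsilon^{1-\alpha}\big).$$

Finally $|v_{n'}-v_n|\le K\varepsilon+\sqrt{K_0}\sum_t\gamma_t\delta_t$. With the second bound of (5.6), this proves (5.3). ∎

Inequality (5.3) will give convergence through the following remark. Suppose that $\phi_n\ge0$, that $e_n\to0$, and that

$$|v_{n'}-v_n|\le K_1(\phi_n-\phi_{n'})+e_n\qquad\text{for all large $n$ and all }n'>n. \tag{5.7}$$

Then $\limsup\phi_n\le\liminf\phi_n<\infty$. So $(\phi_n)$ converges, and $(v_n)$ is a Cauchy sequence.

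### 5.3 Proof of Theorem 2

We treat sequential descent. Batch descent is the same argument with $g_t=H(v_t,s_t)$ and rate $\gamma_t$. Let $v_t$ be the weights at the start of epoch $t$.

**Step a.** Choose $R$ so that $C(w_1)$, $I(w_1)$ and $\max V$ are at most $R-2$ for every network with $|w_1|\le R_0$. Choose $\alpha\in[\alpha_0,1)$ with $p(1+\alpha)>1$. Put

$$\Lambda=K_1\Phi(R)+2,\qquad B=(R_0+\Lambda)^2 .$$

None of these depends on the width. We show by induction that, when $\bar\gamma$ is small enough,

$$|v_t-w_1|\le\Lambda-1,\qquad C(v_t)\le R-1,\qquad I(v_t)\le R. \tag{5.8}$$

**Step b.** Assume (5.8) for $t<n'$. The update terms are bounded on the ball of radius $\sqrt B$. For small $\bar\gamma$, each epoch $t<n'$ therefore stays within $K'\gamma_t\le1$ of $v_t$.

Let row $i$ of $s_t$ be the row used when example $i$ was presented during this epoch. Then $s_t$ is $K'\gamma_t$-admissible at $v_t$. By (2.6), after enlarging $K'$,

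$$v_{t+1}=v_t-L\gamma_tg_t,\qquad|g_t-H(v_t,s_t)|\le K'\gamma_t .$$

Proposition 7 thus applies to each block $[2^k,2^{k+1}]\cap[1,n']$, with

$$\rho_k=K'\bar\gamma\,2^{-kp},\qquad\varepsilon_k=B\rho_k,\qquad\tau_k\le L\bar\gamma\,2^{k(1-p)} .$$

The series $\sum_k(\varepsilon_k+\tau_k\varepsilon_k^\alpha+\varepsilon_k^{1-\alpha})$ converges, and its sum tends to zero with $\bar\gamma$. Applying (5.2) and (5.3) block after block, and (2.5) step after step, we find

$$C(v_{n'})\le R-2+o(1),\qquad|v_{n'}-w_1|\le K_1\Phi(R)+o(1),\qquad I(v_{n'})\le R-2+o(1).$$

The terms $o(1)$ vanish with $\bar\gamma$, uniformly in $n'$. This closes the induction and proves confinement.

**Step c.** Summing (5.3) over the blocks between $n$ and $n'$ gives (5.7), with $\phi_n=\Phi(C(v_n))$ and $e_n$ a multiple of the tail of the above series. So $v_t$ converges, and so do the weights inside the epochs. The limit is stationary by (2.7). ∎

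### Comments

Rapidly increasing thresholds indexed by dimension go back to boundedness proofs for the perceptron and for products of projections (Block and Levin, 1970) (Meshulam, 1996). Projections on nearby strata are central to (Lai and Song, 2025). In Lemma 6 these projections are assembled into the gradient of a single convex function. The resulting monotonicity is why no error is paid when the nearby flat changes.

For smooth definable costs, the passage from bounded continuous trajectories to bounded discrete ones is studied in (Josz, 2023).

## 6 Stochastic Gradient Descent

This section proves Theorem 3. The induction of section 5.3 is no longer available, because every finite sequence of examples has positive probability. We start instead from a crude growth bound that holds for all sequences, and then improve it.

We may assume that $2/3<p<1$. Let $T_k$ be the block of integers $[2^k,2^{k+1}]$.

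### 6.1 A Priori Bounds

Write $\hat r_t=r_{i_t}(w_t)$ and $\hat H_t=H_{i_t}(w_t,s_t)$. If $\gamma_t(2+X^2\nu(w_t))\le1$, then (2.4) gives

$$\nu(w_{t+1})-\nu(w_t)\le\gamma_t\big(4\hat r_ty_{i_t}-3\hat r_t^2\big)\le\gamma_t\big(2Y^2-\hat r_t^2\big).$$

By (2.3) and induction, for every sequence of examples,

$$\nu(w_t)+\sum_{\ell<t}\gamma_\ell\hat r_\ell^2\ \le\ \nu(w_1)+2Y^2\Gamma_t\ \le\ Kt^{1-p}. \tag{6.1}$$

This has three consequences.

First, let $B_k$ be the least integer not below $(1+\max_{t\in T_k}|w_t|)^2$. Then $B_k\le K_*2^{k(1-p)}$ for a deterministic constant $K_*$.

Second, (2.4) and (6.1) give

$$\sum_t\gamma_t^2\,\nu(\hat H_t)\le K\sum_k2^{-kp}\,2^{k(1-p)}\,2^{k(1-p)}<\infty. \tag{6.2}$$

By (2.5), the imbalance is therefore bounded by a deterministic constant $\bar I$.

Third, $\mathbf E\,\hat r_t^2=2\,\mathbf E\,C(w_t)$. The averages $\Gamma_t^{-1}\sum_{\ell<t}\gamma_\ell C(w_\ell)$ thus have bounded expectations. By Fatou's lemma,

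$$\liminf_tC(w_t)<\infty\quad\text{a.s.} \tag{6.3}$$

### 6.2 Filtering the Noise

Since $p>2/3$, we can choose $\kappa$ with $1-p<\kappa<p/2$. Put $\rho_k=2^{-k\kappa}$. The noise $\xi_t=\hat H_t-H(w_t,s_t)$ is a martingale difference sequence.

For positive integers $R$ and $B\le K_*2^{k(1-p)}$, define a process on $T_k$ by $\zeta_{2^k}=0$ and

$$\zeta_{t+1}=(1-B\gamma_t)\,\zeta_t+\gamma_t\,\xi_t\,\mathbf 1\{C(w_t)\le R,\ |w_t|^2\le B\}. \tag{6.4}$$

For large $k$ we have $B\gamma_t\le1$ on $T_k$. Then $\zeta_t$ is a sum of the truncated terms $\gamma_\ell\xi_\ell$, with deterministic coefficients $c_\ell\in[0,1]$ that satisfy $\sum_\ell c_\ell B\gamma_\ell\le1$. By (2.6), each truncated $\xi_\ell$ has norm at most $K\sqrt B$, where $K$ depends on $R$. The squared bounds on the terms of the sum therefore add up to at most $K2^{-kp}$.

A martingale in a Hilbert space, started at zero and with increments bounded by $b_\ell$, exceeds $x$ in norm with probability at most $2\exp(-x^2/(2\sum b_\ell^2))$ (Pinelis, 1994). Hence

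$$\mathbf P\big(|\zeta_t|>\rho_k/k\big)\le2\exp\big(-2^{k(p-2\kappa)}/(Kk^2)\big).$$

Each block involves at most $K4^k$ pairs $(B,t)$. By the Borel–Cantelli lemma, almost surely, for every $R$ and all large $k$,

$$|\zeta_t|\le\rho_k/k\qquad\text{for all }t\in T_k\text{ and all }B\le K_*2^{k(1-p)}. \tag{6.5}$$

In particular this holds for the random value $B=B_k$.

Since $\sum\gamma_t^2<\infty$, the martingale

$$\sum_t\gamma_t\big(\hat r_tf_{i_t}(w_t)-\langle r,f\rangle(w_t)\big)\,\mathbf 1\{C(w_t)\le R\} \tag{6.6}$$

is bounded in $L^2$. It converges almost surely for every integer $R$.

### 6.3 Global Confinement

Fix a realization for which (6.3) and (6.5) hold and (6.6) converges for every $R$. Choose an integer

$$R\ge4+\max\big(\liminf C(w_t),\ \max V,\ \bar I\big),$$

and then $\alpha\in[\alpha_0,1)$ with $\kappa\alpha>1-p$. Put $\varepsilon_k=B_k\rho_k$. Since $\varepsilon_k\le K_*2^{-k(\kappa+p-1)}$, the series $\sum\varepsilon_k$ converges.

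**Step a.** Let $k$ be large and let $[n,n']\subset T_k$. Suppose that $C(w_t)\le R-2$ for $n\le t<n'$. Take $B=B_k$ in (6.4), and put $v_t=w_t+\zeta_t$. The indicator in (6.4) equals one, so

$$v_{t+1}=v_t-\gamma_tg_t,\qquad g_t=H(w_t,s_t)+B_k\zeta_t .$$

We check the assumptions of section 5.2, with $B=B_k$ and $\rho=\rho_k$.

- By (6.5), $|v_t|^2\le B_k$. The cost and the imbalance of $v_t$ differ from those of $w_t$ by at most $K\varepsilon_k$. This gives assumption i.
- We have $\gamma_t|g_t|\le K\gamma_t\sqrt{B_k}\le K2^{-k(3p-1)/2}$. Since $(3p-1)/2>p/2>\kappa$, this gives assumption ii.
- The table $s_t$ is $\rho_k$-admissible at $v_t$. By (2.6), $|g_t-H(v_t,s_t)|\le KB_k\rho_k/k\le\varepsilon_k$. This gives assumption iii.

Proposition 7 therefore applies. Replacing $v_t$ by $w_t$ changes the weights, $C$ and $\langle r,f\rangle$ by at most $K\varepsilon_k$, and changes $\Phi(C)$ by at most $K\varepsilon_k^{1-\alpha}$. So (5.2) and (5.3) hold for $w_t$ itself on $[n,n']$, with a larger $K$.

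**Step b.** Choose a late time $n_0\in T_{k_0}$ with $C(w_{n_0})\le R-3$. We take it so late that step a applies for all $k\ge k_0$, and that $K\sum_{k\ge k_0}\varepsilon_k\le1$. Applying (5.2) block after block shows, by induction on $t$, that $C(w_t)\le R-2$ for all $t\ge n_0$.

Hence (5.3) holds on every later part of every block. Since $B_k\ge1$, its error term is at most $\eta_kB_k$, where

$$\eta_k=K\big(2^{k(1-p)}\rho_k^\alpha+\rho_k^{1-\alpha}\big),\qquad\sum_k\eta_k<\infty .$$

For $t\in T_k$ with $t\ge n_0$, summing over the blocks gives

$$\sum_{\ell=n_0}^{t-1}\gamma_\ell\,|\langle r,f\rangle(w_\ell)|\le K_1\Phi(R)+\sum_{l=k_0}^k\eta_lB_l. \tag{6.7}$$

**Step c.** Now sum the identity (2.4) from $n_0$ to $t-1$. The second order terms are bounded by (6.2). The martingale (6.6) is bounded. The remaining terms are controlled by (6.7). Since $B_k\le3+2\max_{t\in T_k}\nu(w_t)$, there is a finite $M$, depending on the realization, such that

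$$B_k\le M+8\sum_{l=k_0}^k\eta_lB_l\qquad\text{for all }k\ge k_0 .$$

Choose $k_1\ge k_0$ with $8\sum_{l\ge k_1}\eta_l\le1/2$, and absorb the earlier terms into $M$. The maximum $B^*_k$ of $B_{k_1},\dots,B_k$ then satisfies $B_k^*\le M+B_k^*/2$. Therefore $\sup_kB_k<\infty$, and the weights are bounded.

### 6.4 Convergence to a Stationary Point

The series $\sum_k\eta_kB_k$ is now known to converge. Summing (5.3) between $n$ and $n'$ gives (5.7), so $w_t$ converges to a limit $w_\infty$.

The martingale $\sum_t\gamma_t\xi_t$ converges almost surely on the event that the weights are bounded, because its conditional variances are then summable. Hence

$$\sum_{\ell<t}\gamma_\ell H(w_\ell,s_\ell)=w_1-w_t-\sum_{\ell<t}\gamma_\ell\xi_\ell$$

is bounded. By (2.7), the limit $w_\infty$ is stationary. This proves Theorem 3. ∎

### Comments

The range $p>2/3$ is the one obtained in (Dereich and Kassing, 2021) for smooth costs, on the event that the iterates are bounded. Theorem 3 reaches it for a non differentiable cost, and shows that this event has probability one.

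Our argument does not cover independent sampling with $1/2<p\le2/3$. Nor does it cover arbitrary square summable learning rates. We leave these cases open.

## 7 Conclusion

For a rectifier network with one hidden layer and one output, trained with the squared loss on a finite set, global confinement needs no additional hypothesis on the cost. With the learning rates of section 2.3, continuous, batch, sequential and stochastic gradient descent all converge to a single stationary point, without projection or weight decay.

Confinement here does not come from a gradient that points inward. Large weights produce only outputs that bounded weights also produce, and they offer no flatter place to linger. Section 3 shows that this protection is lost with a second output, a second hidden layer, or a sigmoid.
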